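# Web Caching using Matchings: Metric Latency is Approximately Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the demand for a web page in a metric network, the total latency of its users is a function of the set $S$ of caches holding the page. This is the $k$-median objective. We show that, for all nonempty $S$ at once, it is within a factor of 30 of a minimum-cost matching function on one bipartite graph, which we build in polynomial time. Latency is therefore within a constant factor of an $M^\natural$-convex function, the cost form of gross substitutes. If every copy may serve at most $U$ unit-demand users, the same holds with a factor of $O(1/\epsilon^2)$, provided $U$ is relaxed to $(1+\epsilon)U$.

We apply this to the Page-Placement problem of Meyerson, Munagala and Plotkin, with identical caches, unit-size pages and unit-demand users. We obtain an $O(1/\epsilon^4)$ approximation that uses no extra memory and sends at most $\lceil(2+\epsilon)U\rceil$ users to each cache. Earlier algorithms exceed both limits. We also obtain an $O(1/\epsilon^2)$ approximation for matroid median with a uniform hard capacity $U$, with loads at most $\lceil(1+\epsilon)U\rceil$.

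## 1 Introduction

Pages in a network of caches compete for memory. Each page would like its copies near its users, which is a $k$-median problem, and the memory limits tie these problems together. Meyerson, Munagala and Plotkin [21] studied this question for known demands, with an additional limit on the users of each cache. They asked how far the limits must be exceeded, and whether linear programming can be avoided.

When distances come from a hierarchy and there is no user limit, the problem is a minimum-cost flow [17]. General networks have seemed to lack such structure. We show that they have it up to a constant factor, once the demand for each page is known.

Take a bipartite graph with nonnegative edge costs. One side consists of *jobs*. The other consists of the caches $C$ and some additional vertices, called *helpers*. For $S\subseteq C$, let $g(S)$ be the least cost of a matching that covers all jobs using only helpers and caches of $S$. Set $g(S)=\infty$ if there is no such matching. We call $g$ an **assignment function**. Sums of assignment functions can be minimized exactly under memory limits by one flow computation.

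First, we study the Single-Page problem, which is to describe the latency $\mathrm{lat}(S)=\sum_j w_j\,d(j,S)$ of one page. In every metric we construct an assignment function with

$$\mathrm{lat}(S)/30\ \le\ g(S)\ \le\ \mathrm{lat}(S)\qquad\text{for every nonempty } S\subseteq C.$$

The construction is deterministic and does not depend on the constraints later placed on $S$. It also handles users who need several copies. Replacing the metric by a hierarchy can lose a factor of $\Omega(\log n)$ on $n$ nodes, even if the hierarchy is chosen for the page.

Second, we study the Bounded-Copy problem, in which each copy serves at most $U$ unit-demand users. Writing $\mathrm{lat}_U(S)$ for the resulting latency, we construct an assignment function with

$$g(S)\le \mathrm{lat}_U(S)\qquad\text{and}\qquad \mathrm{lat}_{(1+\epsilon)U}(S)\le O(1/\epsilon^2)\,g(S)\qquad\text{for every } S\subseteq C.$$

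This gives an $O(1/\epsilon^2)$ approximation for uniform capacitated matroid median, with loads at most $\lceil(1+\epsilon)U\rceil$.

Third, we study Page-Placement, where each cache holds $M$ pages and serves $U$ users in total. On every feasible instance we come within $O(1/\epsilon^4)$ of the optimal latency, with at most $M$ pages and $\lceil(2+\epsilon)U\rceil$ users per cache. Some violation is necessary unless P = NP. With exact memory, 2 is the limit for rounding the linear program of [21].

Finally, we give one ordering of the caches that approximates uniform capacitated $k$-median for all $k$, with $(1+\epsilon)$ overload. For that problem, and for placement without a user limit, we also give nearly linear-time algorithms on graphs with polynomially bounded lengths.

### 1.1 Previous Work

The algorithm of [21] is a 5-approximation for Page-Placement that exceeds both limits by $O(\log|C|)$. Guha and Munagala [14] reduced both violations to constant factors. Without the user limit, the problem is known as data placement [2] and is a special case of matroid median [18, 24, 19]. Etesami [12] obtains the ratio $1+2e$ for data placement. Our factor of 30 does not improve that ratio. Its content is that one function works for every $S$.

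For uniform capacitated $k$-median with $(1+\epsilon)$ overload, Byrka, Rybicki and Uniyal [4] obtain $O(1/\epsilon^2)$ in time $n^{\mathrm{poly}(1/\epsilon)}$. Demirci and Li [10] allow non-uniform capacities. So do Dai and Li [9], who obtain $O(1/\epsilon^6)$ in time $\mathrm{poly}(n,1/\epsilon)$. All three use strengthened linear programs. We match the ratio of [4] combinatorially, in time $\mathrm{poly}(n,1/\epsilon)$, for every matroid. We know of no earlier polynomial-time constant approximation for general matroids with any constant overload.

Assignment functions are a cost version of the endowed assignment valuations of [15]. They are $M^\natural$-convex [22], which corresponds to the gross substitutes condition [13]. General submodular valuations cannot be approximated within a constant by gross substitutes [11].

Several of our tools are borrowed.

- The grouping at a single radius, and Lemma 1 for users needing one copy, come from the robust matroid center algorithm of Chen, Li, Liang and Wang [6], which builds on [5].
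- Flows along chains of growing balls appear in [3] and [12]. There the network is built from a linear programming solution in order to round that solution.
- Passing load along a tree, or along a path through its cube, comes from capacitated $k$-center [16, 8].
- Section 4 uses the rounding of Shmoys and Tardos [23].

### 1.2 Organization of the Paper

Section 2 treats each distance scale as a matching and joins the scales into one graph. Section 3 shows that a little slack lets capacitated latency be split by scale as well. Section 4 solves Page-Placement. Section 5 gives extensions and two limits of the approach, and Section 6 lists open problems.

## 2 The Single-Page Problem

We are given a finite metric $(V,d)$, with least positive distance $d_{\min}$ and diameter $d_{\max}$. Users and caches sit at nodes of $V$, possibly several at one node. Let $B(v,r)$ be the set of users within distance $r$ of $v$.

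User $j$ needs $k_j$ copies, where $1\le k_j\le|C|$, and has a nondecreasing cost function $\varphi_j$ with $\varphi_j(0)=0$. Let $d_t(j,S)$ be the distance from $j$ to the $t$-th nearest cache of $S$. Define

$$\Lambda_\gamma(S)=\sum_j\sum_{t=1}^{k_j}\varphi_j\big(d_t(j,S)/\gamma\big),$$

with $\Lambda_\gamma(S)=\infty$ if $|S|<\max_j k_j$. We will find an assignment function between $\Lambda_{30}$ and $\Lambda_1$. Ordinary latency is the case $k_j=1$, $\varphi_j(x)=w_jx$.

### 2.1 Algorithm

The construction uses two procedures.

**Grouping.** The input is a radius $r$, user weights $w_j\ge0$, and for each $v\in V$ a set $A_v$ with $B(v,r)\subseteq A_v\subseteq B(v,\beta r)$. We take $\beta=1$ everywhere except in Appendix B. A user $j$ is *live* while it belongs to fewer than $k_j$ groups. Repeat the following while some user is live.

- Among the sets $A_v$ containing a live user, choose one whose live users have the greatest total weight. These live users are the *core*.
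- Form a group with *center* $v$. It consists of the live users of all sets $A_u$ that meet the core.

The weight of a group is the total weight of its members.

**Chaining.** The input is a sequence of layers with radii $R_a$, nondecreasing in $a$. Each layer is a set of jobs. Each job has a center in $V$ and a weight in $[0,\infty]$. Create one helper for each job. Join a job $G$ of layer $a$ to:

- its own helper, at a cost equal to its weight (omit this edge if the weight is infinite);
- every cache within $R_a$ of its center, at cost zero;
- the helper of every job in a layer $b<a$ whose center is within $R_a+R_b$ of the center of $G$, at cost zero.

**The function $g$.** Let $r_i=2^ir_0$ for $0\le i\le L$, where $15r_0<d_{\min}$ and $r_L\ge d_{\max}$. Put $r_{-1}=0$. For $i<L$, run Grouping at radius $r_i$ with weights

$$w_{ij}=\varphi_j(r_i)-\varphi_j(r_{i-1}).$$

For $i=L$, run it with unit weights and then give every group infinite weight. The groups at radius $r_i$ are the jobs of layer $i$, and $R_i=4r_i$. Chaining these layers defines $g$.

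### 2.2 Analysis

At one radius, a matching accounts for all the coverage that $S$ provides.

**Lemma 1.** *User $j$ lies in exactly $k_j$ groups, and is within $3\beta r$ of their centers. For every $S\subseteq C$, some groups can be matched to distinct caches of $S$, each within $4\beta r$ of the group's center, so that the unmatched groups weigh at most*

$$\sum_j w_j\,\big(k_j-|\{s\in S: d(j,s)\le r\}|\big)^+ .$$

*Proof.* See Appendix A. □

Each layer now has its own matching, and a cache may be used in all of them. Chaining turns these into one matching.

Let $\mathrm{miss}_a(S,R)$ be the least unmatched weight when jobs of layer $a$ are matched to distinct caches of $S$ within distance $R$ of their centers. Let $R_a^+=R_a+2\sum_{b<a}R_b$.

**Lemma 2.** *The assignment function produced by Chaining satisfies*

$$\sum_a \mathrm{miss}_a(S,R_a^+)\ \le\ g(S)\ \le\ \sum_a \mathrm{miss}_a(S,R_a).$$

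*Proof.* For the upper bound, take an optimal matching in each layer. For each cache $s$, list its jobs in layer order. Match the first to $s$, and each later one to the helper of its predecessor. These edges exist by the triangle inequality through $s$. Every remaining job takes its own helper.

For the lower bound, take a matching of cost $g(S)$. Call a job *active* if it is not matched to its own helper. If $G$ takes the helper of another job $H$, then $H$ is also active. Each cache and helper is used at most once. Hence the active jobs form disjoint chains, which start at distinct caches of $S$ and pass through strictly increasing layers.

By the triangle inequality along a chain, the center of a job in layer $a$ is within $R_a^+$ of the chain's cache. So the active jobs of each layer are matched to distinct caches within that distance. The other jobs have total weight $g(S)$. □

**Theorem 1.** *In polynomial time, given access to the values of the $\varphi_j$, we can construct an assignment function with $\Lambda_{30}(S)\le g(S)\le\Lambda_1(S)$ for all $S\subseteq C$. In particular, for ordinary latency, $\mathrm{lat}(S)/30\le g(S)\le\mathrm{lat}(S)$.*

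*Proof.* If $|S|<k_j$ for some $j$, the $k_j$ groups of $j$ in layer $L$ cannot all be matched, so $g(S)=\infty$. Otherwise Lemma 1 matches every group of layer $L$. Lemmas 1 and 2 then give

$$g(S)\le\sum_j\sum_{t\le k_j}\ \sum_{i:\,r_i<d_t(j,S)}w_{ij}\le\Lambda_1(S),$$

since the inner sum telescopes.

For the other direction, note that $R_i^+<12r_i$. In any matching of layer $i$ within distance $R_i^+$, the matched groups of $j$ use distinct caches within $15r_i$ of $j$. By Lemma 2,

$$g(S)\ge\sum_j\sum_{t\le k_j}\ \sum_{i:\,15r_i<d_t(j,S)}w_{ij}.$$

If $d_t(j,S)>0$, the inner sum equals $\varphi_j(r_i)$ for the largest $i$ with $15r_i<d_t(j,S)$. Such an $i$ exists and is less than $L$, so $r_i\ge d_t(j,S)/30$.

We may take $L=O(1+\log(d_{\max}/d_{\min}))$, and each layer has at most $\sum_jk_j$ jobs. So the construction takes polynomial time. □

Every assignment function is $M^\natural$-convex. That is, for $s\in S\setminus T$,

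$$g(S)+g(T)\ \ge\ \min\Big\{g(S-s)+g(T+s),\ \min_{t\in T\setminus S}\big[g(S-s+t)+g(T+s-t)\big]\Big\}.\tag{1}$$

To see this, take optimal matchings for $S$ and $T$, and exchange their edges along the maximal alternating path from $s$. If the path ends at a cache $t\in T\setminus S$, we obtain the second alternative. Otherwise we obtain the first.

## 3 The Bounded-Copy Problem

Now each user has one unit of demand, and each copy may serve at most $U$ users, where $U$ is a positive integer. Fix $0<\epsilon\le1$. For real $u>0$ we use two quantities.

- $\mathrm{lat}_u(S)$ is the least total distance of a fractional assignment of all users to $S$ with loads at most $u$. It is infinite if there is none.
- $\mathrm{def}_u(S,r)$ is the least demand left unserved by a fractional assignment with loads at most $u$ and distances at most $r$.

By flow integrality, a fractional assignment with loads at most $u$ yields an integral one of no greater cost with loads at most $\lceil u\rceil$.

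### 3.1 Algorithm

At radius $r$ we build two layers.

1. Run Grouping with $w_j=k_j=1$. The groups partition the users. A group is *small* if it has at most $\epsilon U$ users, and *big* otherwise. The small groups form the first layer.
2. Link two big groups if some set $A_v$ meets both. Order each connected component so that consecutive groups are at most three links apart. To do so, traverse a spanning tree depth first, listing vertices of even depth on entry and those of odd depth on exit.
3. List the users of each component group by group. Cut the list into *blocks* of $U$ users, of which the last may be shorter. The center of a block is the center of the group of its first user. The blocks form the second layer.

Both layers have radius $R=100r/\epsilon$.

Do this for $r_i=2^ir_0$, $0\le i\le L$, and write $R_i=100r_i/\epsilon$. Choose the range so that $8R_0<d_{\min}$ and $r_L\ge d_{\max}$. A job at scale $i<L$ weighs $r_i/4$ times its number of users. Jobs at scale $L$ have infinite weight. Chaining all $2(L+1)$ layers defines $g$.

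### 3.2 Analysis

Without capacities, latency is the integral of the unserved demand over all radii. With capacities this fails, because one unserved user can force a long chain of others to move. A little slack restores it up to a constant factor.

**Lemma 3.** *Let $I=\int_0^\infty \mathrm{def}_u(S,r)\,dr$. Then $I\le\mathrm{lat}_u(S)$ and $\mathrm{lat}_{(1+\epsilon)u}(S)\le(1+1/\epsilon)I$.*

*Proof.* Any complete assignment with loads at most $u$ sends at least $\mathrm{def}_u(S,r)$ demand farther than $r$. Integrating gives the first claim.

By transportation duality, $\mathrm{lat}_{(1+\epsilon)u}(S)$ is the supremum of

$$\sum_j\alpha_j-(1+\epsilon)u\sum_{s\in S}\pi_s$$

over $\alpha,\pi\ge0$ with $\alpha_j\le\pi_s+d(j,s)$. Fix such a pair and let $t>0$. If $\alpha_j>(1+\epsilon)t$ and $d(j,s)\le\epsilon t$, then $\pi_s>t$. Applying this to an optimal partial assignment at radius $\epsilon t$ gives

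$$|\{j:\alpha_j>(1+\epsilon)t\}|\ \le\ \mathrm{def}_u(S,\epsilon t)+u\,|\{s:\pi_s>t\}|.$$

Integrating over $t$ yields $\frac1{1+\epsilon}\sum_j\alpha_j\le I/\epsilon+u\sum_s\pi_s$. Multiplying by $1+\epsilon$ gives the second claim. □

Next we show that the two layers capture the unserved demand at one radius.

**Lemma 4.** *The small groups and blocks at radius $r$ partition the users, and each user is within $R$ of its job's center. For every $S$, each of the two layers has a matching into $S$, within distance $R$, whose unmatched jobs contain at most $\mathrm{def}_U(S,r)$ users.*

*Proof.* The partition is immediate. For small groups the remaining claims follow from Lemma 1, since users with no cache of $S$ within $r$ must go unserved.

Linked groups have centers within $8r$, so consecutive groups have centers within $24r$. A block contains fewer than $1/\epsilon$ whole big groups. Hence its users, and the first user of the next block, lie at most $1+1/\epsilon\le2/\epsilon$ groups after its first group. It follows that:

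- the users of a block are within $51r/\epsilon$ of its center;
- consecutive blocks have centers within $48r/\epsilon$.

Take an assignment attaining $\mathrm{def}_U(S,r)$. All big groups served by one cache are linked, so different components use disjoint sets of caches. Consider a component in which $w$ units of demand are served.

Give each pair of a block and a cache the demand served between them, divided by $U$. This is a fractional matching of size $w/U$. Its support therefore contains a matching with at least $w/U$ edges. Each matched cache is within $52r/\epsilon$ of its block's center.

We claim that the matched blocks can be made to contain at least $w$ users. This holds if all blocks are matched. It also holds if the last block is unmatched, since all matched blocks are then full.

In the remaining case, take the last unmatched block. Let every later block hand its cache to the block before it. The number of matched blocks is unchanged, and the last block is now unmatched. All distances are at most $(52+48)r/\epsilon=R$. Summing over components proves the lemma. □

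**Theorem 2.** *In time polynomial in the input size and $1/\epsilon$, we can construct an assignment function such that, for every $S\subseteq C$,*

$$g(S)\le\mathrm{lat}_U(S)\qquad\text{and}\qquad\mathrm{lat}_{(1+\epsilon)U}(S)\le O(1/\epsilon^2)\,g(S).$$

*Proof.* Suppose $\mathrm{lat}_U(S)$ is finite. Then $\mathrm{def}_U(S,r_L)=0$, so Lemma 4 matches all jobs at scale $L$. Since $\mathrm{def}$ is nonincreasing in $r$, Lemmas 2, 4 and 3 give

$$g(S)\le\sum_{i<L}\frac{r_i}{2}\,\mathrm{def}_U(S,r_i)\le\int_0^\infty\mathrm{def}_U(S,r)\,dr\le\mathrm{lat}_U(S).$$

Now suppose $g(S)$ is finite. Both layers at scale $i$ have $R^+<7R_i$. Take the matchings from the lower bound of Lemma 2, and let $\mu_i$ count the users in unmatched jobs at scale $i$. Then $\mu_L=0$ and $\sum_i r_i\mu_i\le4g(S)$.

At scale $i$, send the users of every matched job to its cache. A cache receives at most one small group and one block. Therefore

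$$\mathrm{def}_{(1+\epsilon)U}(S,8R_i)\le\mu_i .$$

The unserved demand is constant on $[0,8R_0]$, because $8R_0<d_{\min}$. Hence

$$\int_0^\infty\mathrm{def}_{(1+\epsilon)U}(S,r)\,dr\le\sum_i16R_i\mu_i\le\frac{6400}{\epsilon}\,g(S).$$

Lemma 3 gives $\mathrm{lat}_{(1+\epsilon)^2U}(S)\le12800\,g(S)/\epsilon^2$. Running the construction with $\epsilon/3$ proves the theorem. □

### 3.3 Bounded Copies under a Matroid Constraint

In uniform capacitated matroid median, $S$ must be independent in a matroid on $C$, given by an oracle. The goal is to minimize $\mathrm{lat}_U(S)$.

**Theorem 3.** *On a feasible instance we can find, in polynomial time, an independent set and an assignment with loads at most $\lceil(1+\epsilon)U\rceil$ and cost $O(1/\epsilon^2)\,OPT$.*

*Proof.* Define two matroids on the edges of the graph of Theorem 2. The first allows at most one edge at each job. The second requires the other endpoints to be distinct, and the caches among them to be independent.

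Weighted matroid intersection finds the cheapest common independent set that covers all jobs. Its caches form an independent set $S$ with $g(S)\le g(S^*)\le OPT$, where $S^*$ is optimal. Apply Theorem 2 and flow integrality. □

## 4 The Page-Placement Problem

There are now many pages of unit size, and each user requests one of them. Every cache may hold $M$ pages and serve $U$ users in total. These are the limits $cap_p$ and $cap_u$ of [21]. Each user must be assigned to a cache holding its page, and we minimize the total distance. We assume the instance is feasible.

Theorem 2 controls the load of each copy. The remaining task is to keep several busy copies out of the same cache, without using any extra memory.

### 4.1 Algorithm

**Step 1: choose the copies.** Build the function $g_p$ of Theorem 2 for each page $p$. Minimize $\sum_pg_p(S_p)$, subject to each cache lying in at most $M$ sets $S_p$. This is a minimum-cost flow in which a cache supplies at most $M$ units, and at most one to the graph of each page.

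Assign the users of each page to $S_p$ optimally and fractionally, with load at most $(1+\epsilon)U$ per copy. Let $A$ be the total latency. Let copy $q$ sit at cache $s_q$ and have load $\ell_q$. Call it *heavy* if $\ell_q\ge\theta=\epsilon U/M$, and *light* otherwise.

A *fractional placement* $y$ gives each heavy copy $q$ a distribution $(y_{qc})$ over caches. Its *count* at $c$ is $\sum_qy_{qc}$, and its *load* at $c$ is $\sum_q\ell_qy_{qc}$. Its cost is

$$\mathrm{cost}(y)=\sum_{q,c}\ell_q\,y_{qc}\,d(s_q,c).$$

**Step 2: spread the load.** As in [21], compute a cheapest assignment $\tau$ of users to caches, with at most $U$ users per cache, ignoring pages. Let $y_{qc}$ be the share of the load of $q$ that comes from users with $\tau(j)=c$. Let $n_c$ be the count of $y$ at $c$.

**Step 3: restore the counts.** Compute a cheapest transport $f_{ab}$, with costs $d(a,b)$, from caches with $n_a>M$ to caches with $n_b<M$. Cache $a$ sends exactly $n_a-M$, and cache $b$ receives at most $M-n_b$. Put

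$$\sigma_{ab}=\frac{f_{ab}}{n_a-(1-\epsilon)n_b}.$$

For all such pairs and all heavy $q$ simultaneously, move $\sigma_{ab}y_{qa}$ from $a$ to $b$, and move $(1-\epsilon)\sigma_{ab}y_{qb}$ from $b$ to $a$. Call the result $z$.

**Step 4: round the heavy copies.** Give each cache $M$ numbered positions. Fill them in order, one unit each, with the fractions $z_{qc}$ in nonincreasing order of $\ell_q$. This is a fractional matching of heavy copies to positions. Take a cheapest integral matching in its support that covers all heavy copies.

**Step 5: make room.** Each copy also has an old position, in the cache where Step 1 put it. Draw an arc from the old to the new position of every heavy copy. These arcs form disjoint paths and cycles. If the last position of a path holds a light copy, move that copy to the first position of the path, which has been vacated.

Finally, assign the users to the resulting placement by minimum-cost flow.

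### 4.2 Analysis

**Lemma 5.** *We have $A=O(1/\epsilon^2)\,OPT$. The placement $y$ has loads at most $U$, and $\mathrm{cost}(y)\le A+OPT$.*

*Proof.* No copy in an optimal solution serves more than $U$ users. So Step 1 has value at most $OPT$, and Theorem 2 bounds $A$.

The load of $y$ at $c$ is at most $|\tau^{-1}(c)|\le U$. For a user $j$ served by $q$, we have $d(s_q,\tau(j))\le d(s_q,j)+d(j,\tau(j))$. Summing, and using that $\tau$ costs at most $OPT$, bounds the cost. □

Step 3 repairs the counts while almost preserving the loads.

**Lemma 6.** *The placement $z$ is well defined. It has counts at most $M$ and loads at most $(1+\epsilon)U$, and $\mathrm{cost}(z)\le(1+2/\epsilon^2)\,\mathrm{cost}(y)$.*

*Proof.* Let $h_c\le M$ be the number of heavy copies at $c$ after Step 1. Sending $y_{qc}$ from $c$ to $s_q$, for all $q$ and $c$, gives a flow with net outflow $n_c-h_c$ at $c$. Its total length is at most $\mathrm{cost}(y)/\theta$.

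Decompose this flow into paths from net sources to net sinks. A cache with $n_a>M$ sends at least $n_a-M$, and a sink $b$ receives $h_b-n_b\le M-n_b$. Keep only the required amounts and shortcut the paths. This shows that the transport exists and that

$$\sum_{a,b} f_{ab}\,d(a,b)\le\mathrm{cost}(y)/\theta .$$

Since $n_a>M>n_b$, the denominator of $\sigma_{ab}$ is at least each of $n_a-M$, $M-n_b$ and $\epsilon M$. The first two bounds give $\sum_b\sigma_{ab}\le1$ and $\sum_a\sigma_{ab}\le1$, so $z\ge0$. The exchange between $a$ and $b$ moves a net count of exactly $f_{ab}$, so all counts are at most $M$.

Let $\sigma\le1$ be the sum of the $\sigma_{ab}$ at a given cache. If the cache is a sender, its new load is at most

$$(1-\sigma)U+(1-\epsilon)\sigma U\le U.$$

If it is a receiver, its new load is at most

$$(1-(1-\epsilon)\sigma)U+\sigma U\le(1+\epsilon)U.$$

Each exchange moves load at most $2U\sigma_{ab}\le2Uf_{ab}/(\epsilon M)$ over distance $d(a,b)$. The added cost is therefore at most $2U\,\mathrm{cost}(y)/(\epsilon M\theta)=2\,\mathrm{cost}(y)/\epsilon^2$. □

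**Lemma 7.** *Suppose users follow their copies. After Step 5, every cache has at most $M$ copies and load at most $(2+3\epsilon)U$. The total latency is at most $A+2\,\mathrm{cost}(z)$.*

*Proof.* By integrality of bipartite matching, Step 4 succeeds and costs at most $\mathrm{cost}(z)$. After Step 5 each position holds at most one copy.

We bound the load as in [23]. A heavy copy in the first position of a cache has load at most $(1+\epsilon)U$. A heavy copy in a later position has load at most the fractional load of the preceding position, which was full. So the heavy copies contribute at most $2(1+\epsilon)U$. The light copies contribute at most $M\theta=\epsilon U$.

A light copy that moves travels no farther than the length of its path. Its load is below that of every heavy copy on the path. The paths are disjoint, so moving the light copies costs no more than moving the heavy ones. □

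Replacing $\epsilon$ by $\epsilon/3$ and using flow integrality gives the following. When $M=1$, we keep the placement of Step 1.

**Theorem 4.** *On any feasible Page-Placement instance we can find, in time polynomial in the input size and $1/\epsilon$, a solution of latency $O(1/\epsilon^4)\,OPT$ with at most $M$ pages and $\lceil(2+\epsilon)U\rceil$ users per cache. If $M=1$, the bounds improve to $O(1/\epsilon^2)\,OPT$ and $\lceil(1+\epsilon)U\rceil$ users.*

Respecting both limits is NP-hard: with $M=3$ and $3|C|$ pages, feasibility includes 3-Partition.

The factor 2 is also the limit for rounding the program of [21] with exact memory. Take $M=1$, $U=t$, $2t-1$ caches, and $t$ pages with $2t-1$ users each. Spreading all pages and users evenly satisfies that program, including its cutting plane. In any integral placement some page has a single copy, whose load is $(2-1/t)U$.

## 5 Extensions

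### 5.1 Adding Caches One at a Time

For uncapacitated $k$-median, Mettu and Plaxton [20] find one order of the centers that is good for all $k$. We obtain the same with uniform capacities.

**Theorem 5.** *For one page, we can order the caches in polynomial time so that, for every $k$, the set $S_k$ of the first $k$ caches satisfies*

$$\mathrm{lat}_{(1+\epsilon)U}(S_k)\le O(1/\epsilon^2)\min_{|S|=k}\mathrm{lat}_U(S).$$

*Proof.* Take $g$ from Theorem 2. By minimum-cost flow, find a minimizer of $g$ at the least size where $g$ can be finite. Smaller sizes are infeasible. Then add caches greedily. It suffices to show that a minimizer $T$ of size $k$ extends to a minimizer of size $k+1$.

Choose a minimizer $S$ of size $k+1$ with $|S\setminus T|$ least, and apply (1) to any $s\in S\setminus T$. The second alternative would make $S-s+t$ a minimizer closer to $T$. So the first alternative holds, and $T+s$ is a minimizer. □

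### 5.2 Running Time

**Theorem 6.** *Fix $\delta,\epsilon\in(0,1]$. Suppose the metric is given by a connected undirected graph with $m$ edges of polynomially bounded positive integer length, with $N$ unit-demand users and at most one cache per node. On feasible instances, with high probability and in time $O((m+N)^{1+\delta})$, we can find:*

*(a) a placement of latency $O(1/\delta^2)\,OPT$, for any number of unit-size pages and arbitrary memory limits, when there is no user limit;*

*(b) for one page, a set $S$ of at most $k$ caches with $\mathrm{lat}_{(1+\epsilon)U}(S)\le O(1/(\delta\epsilon)^2)\min_{|T|\le k}\mathrm{lat}_U(T)$.*

*Proof.* See Appendix B. □

### 5.3 Two Limits

**Hierarchies do not suffice.** Put a cache at every node. In an ultrametric, with any user weights, latency has the form

$$h(S)=\sum_{X\in\mathcal L:\ X\cap S=\emptyset}\lambda_X,$$

where $\mathcal L$ is a laminar family and $\lambda\ge0$. Now take a bounded-degree expander on $n$ nodes with one user per node. Suppose some $h$ of this form satisfies $h\le\mathrm{lat}$ on all nonempty sets.

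If $|X|\le n/2$, the number of nodes farther than $t$ from $V\setminus X$ falls geometrically in $t$. So the members of $\mathcal L$ inside $X$ have total weight at most $\mathrm{lat}(V\setminus X)=O(|X|)$. Summing over the maximal members of size at most $n/2$ shows that all members of that size weigh $O(n)$ in total.

The larger members form a chain, so one node $s$ lies in all of them. Thus $h(\{s\})=O(n)$, while $\mathrm{lat}(\{s\})=\Omega(n\log n)$.

**Theorem 2 needs a common capacity.** At a single node, put $N$ users, one cache $s$ of capacity $N$, and a set $T$ of $N$ caches of capacity 1. If $g$ is a lower bound on latency, then $g(\{s\})$ and $g(T)$ are finite. By (1), $g$ is then finite on the empty set or on a single cache of $T$. Neither can serve all users with overload less than a factor of $N$.

## 6 Open Problems

Can Page-Placement be approximated within a constant with exact memory and load $(1+\epsilon)U$ for every $M$? It is also open whether exact memory and constant overload are possible when caches have different user limits. By Section 5.3, Theorem 2 does not extend to that case. We do not know the best constant in Theorem 1, or whether Theorem 2 holds with no slack.

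## A Proofs for Section 2

### A.1 Lemma 1

A live user belongs to the set $A_v$ of its own node, and each group contains its nonempty core. So Grouping ends with every user $j$ in exactly $k_j$ groups. A member of a group shares some $A_u$ with a core user, and is therefore within $3\beta r$ of the center.

Go through the groups in the order they were formed. Call a cache of $S$ *free* if it has not yet been matched.

- If some free $s$ has $A_s$ meeting the core, match the group to $s$. The group has *type 1*.
- Otherwise, if some free $s$ has $A_s$ meeting the group, match the group to $s$. The group has *type 2*.
- Otherwise, leave the group unmatched.

A matched cache is within $4\beta r$ of the center.

Call user $j$ *complete* if some $s\in S$ with $j\in A_s$ is still free when the last group of $j$ is reached. Then all $k_j$ groups of $j$ are matched. Moreover, $j$ lies in the core of no group of type 2.

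Suppose $j$ is incomplete. Then every $s\in S$ with $j\in A_s$ was matched to a group formed while $j$ was live. Let $a_j$ of these groups have type 1 and $b_j$ have type 2. Each of the $a_j$ groups contains $j$, because it contains all live users of the corresponding $A_s$. Let $c_j$ count the groups of type 2 whose core contains $j$. Then $j$ lies in at least $a_j+c_j$ matched groups.

When a group of type 2 is matched to $s$, the greedy choice ensures that the live users of $A_s$ weigh no more than the core. That core contains only incomplete users. Summing over the groups of type 2 gives

$$\sum_{j\text{ incomplete}}w_jb_j\ \le\sum_{j\text{ incomplete}}w_jc_j .$$

The matched groups therefore weigh at least

$$\sum_{j\text{ complete}}w_jk_j+\sum_{j\text{ incomplete}}w_j(a_j+b_j)\ \ge\ \sum_jw_j\min\big(k_j,\ |\{s\in S:j\in A_s\}|\big).$$

All groups together weigh $\sum_jw_jk_j$, and $B(s,r)\subseteq A_s$. The lemma follows. □

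## B Proofs for Section 5

### B.1 Theorem 6

Let $n=|V|$. We use two known results.

- **Sparse covers [1].** Fix an integer $\kappa\ge1$. For any $r$, in time $m^{1+O(1/\kappa)}$, one can find clusters of diameter at most $\beta r$, where $\beta=O(\kappa)$. Each node lies in $n^{O(1/\kappa)}$ clusters. Each node is also given a *home* cluster that contains all nodes within distance $r$ of it.
- **Minimum-cost flow [7].** On $m'$ arcs with polynomially bounded integer data, an optimal integral flow can be found in time $(m')^{1+o(1)}$ with high probability.

There are $O(\log(m+N))$ scales, and all pages share the same covers.

*Grouping.* Let $A_v$ be the users of the page in the home cluster of $v$. For each page, keep only the home clusters that contain one of its users, in a heap ordered by live weight. Since $k_j=1$, a cluster that meets a core is scanned once and then has no live users. So each scale takes time $Nn^{O(1/\kappa)}$ over all pages, up to logarithmic factors.

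For (b), link the big groups that meet each home cluster along a path. This gives the same components. Lemmas 1 and 4 hold with the layer radii multiplied by $\beta$.

*Chaining.* For layer $a$, take a cover of radius $2R_a$, and let $X$ be the home cluster of a job's center. Join the job to all caches in $X$. Join it also to the helpers of all jobs of its page in earlier layers that are centered in $X$.

This includes every zero-cost edge of Section 2.1, and each edge spans at most $2\beta R_a$. So Lemma 2 holds with

$$R_a^+=2\beta\sum_{b\le a}R_b=O(\beta R_a).$$

With $r_0$ reduced accordingly, the proofs of Theorems 1 and 2 lose a further factor of $O(\beta^2)$.

*The flow.* We represent these edges by hubs. Each layer and cluster $X$ has a public hub, fed by the caches in $X$. For each page with a job in that layer whose home is $X$, there is also a private hub. It is fed by the public hub and the eligible helpers, and it feeds those jobs.

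The network has $(n+N)n^{O(1/\kappa)}$ arcs, up to logarithmic factors. After scaling, its costs are polynomially bounded integers. An integral flow splits at the hubs into edges of the required kind.

For (a), each cache supplies at most its memory. It may supply one page more than once. This is harmless, since the lower bound in Theorem 1 does not need distinct caches when $k_j=1$. For (b), each cache supplies at most one unit, and the caches supply at most $k$ in total.

Taking $\kappa$ to be a sufficiently large multiple of $1/\delta$ proves the theorem. □
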